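# Order-Sensitive Aggregation in Probabilistic Databases via Piecewise Commutativity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper classifies aggregate functions by the cost of computing their probability distributions. We allow any polynomial-time aggregate that uses its unbounded attributes only through comparisons within a column. It need be neither commutative nor associative. It is applied to a non-repeating hierarchical join in which the aggregated table is joined on other attributes, to the result of a grouped aggregation, or to a table with independent uncertain values.

Assuming FPT ≠ #W[1], the distribution is computable in polynomial time exactly when the aggregate is *piecewise commutative*: every input can be cut at a bounded number of places so that the order between the cuts is irrelevant. Every such aggregate can be evaluated by a signed sum of decomposition trees. For finite-state aggregates we obtain, without any assumption, a decidable dichotomy between polynomial time and #P-hardness. The tractable side consists of the triangularisable monoids.

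## 1. INTRODUCTION

Which aggregate functions can be evaluated exactly and efficiently on probabilistic data?

Fink, Han and Olteanu [8] give a general sufficient condition. They model an aggregate as a commutative monoid and compile the result of a hierarchical query into a decomposition tree (d-tree). Evaluation takes polynomial time when the distributions at the nodes are small. Their Remark 2 singles out commutativity and associativity as the properties on which the decomposition depends.

Many useful aggregates fall outside this condition. Row patterns and running balances depend on the order of the rows. Quantiles, distinct counts and rank statistics have no small exact summary that can be passed up a d-tree. Some of them are nevertheless tractable: ranks can be handled by fixing a pivot and counting the tuples on either side [12].

The closest classifications fix the aggregate and vary the query. Ré and Suciu [16] treat MIN, MAX, COUNT, SUM, AVG and COUNT DISTINCT over queries without self-joins. Grohe, Lindner and Standke [10] treat answer counts under bag semantics, and Dalvi and Suciu [7] treat Boolean unions of conjunctive queries. Sen et al. [17] give a provenance semantics for non-commutative aggregates, with possible-world enumeration as the general algorithm. Amarilli et al. [2] study languages over words with independent letters, where every regular language is tractable.

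We classify the aggregates themselves. One join already suffices to separate aggregates that look alike.

EXAMPLE 1. A table Sensor(sid) lists sensors, each trustworthy with some probability. A table Reading(sid, time, status) lists uncertain readings with status $a$ or $b$. Join the tables and sort the statuses by time. The result is a random word in which each sensor controls many scattered letters.

By our results, the distribution of the length of the longest subsequence of the form $a^kb^k$ is computable in polynomial time. For subsequences of the form $a^ib^j$ it is not, unless #P has polynomial-size circuits. The probability that some $a$ precedes some $b$ is easy to compute, whereas the probability that the word lies in $(ab)^*$ is #P-hard. □

The contributions are as follows.

- We define the *width* of a comparison-based aggregate, the number of cuts needed to make order irrelevant. We show that it is polynomially related to an algebraic measure, the *depth* (Section 3).

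- We reduce every aggregate of bounded width to polynomially many d-trees over a commutative monoid (Section 4).

- We show that every other comparison-based aggregate can count $k$-cliques in each of the three settings of the abstract. If the width grows polynomially, the problem is #P-hard under non-uniform reductions (Sections 5 and 6). Thus, unless FPT = #W[1], signed sums of d-trees cover all tractable cases in these settings.

- We show that every non-constant comparison-based aggregate is #P-hard on every non-repeating, non-hierarchical join (Section 7).

- For finite-state aggregates we prove a decidable dichotomy between polynomial time and #P-hardness (Section 8).

The finite-state frontier has appeared elsewhere. Tesson and Thérien [18] found the same monoids to characterise logarithmic communication complexity, and Bläser [5] found an analogous frontier for determinants over algebras. Our reduction borrows Barrington's use of commutators to compute conjunctions [3].

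We do not treat arithmetic on the unbounded attributes, joins on those attributes, or self-joins below the aggregate. When the aggregated table is joined with no other table of a hierarchical query, we classify only the finite-state aggregates.

## 2. PRELIMINARIES

### 2.1 Comparison-Based Aggregates

Fix a finite set $\Sigma$ of *labels* and a number $r\ge1$ of sort attributes, whose values we call *keys*. A *record* is a pair $(a,t)$ with $a\in\Sigma$ and $t$ a vector of $r$ positive integers. We write $[m]=\{1,\dots,m\}$.

DEFINITION 1. *A* comparison-based aggregate, *or* aggregate *for short, is a polynomial-time computable function $F$ on finite bags of records whose value is unchanged when a strictly increasing map is applied to the keys of any one attribute. For a value $v$, let $F_v(B)=1$ if $F(B)=v$, and $F_v(B)=0$ otherwise.*

The function $F$ may itself be a query with self-joins, negation, recursion or further aggregation. Bounded numerical values are labels. A test such as MEDIAN $\le c$ is covered by storing in each label whether the key is at most $c$ and returning the label of the median record. Keys can always be replaced by their ranks.

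### 2.2 Query Language

In a *tuple-independent* table each row is present independently, with a given rational probability. As in SQL, duplicate rows are allowed.

A *join query* is a conjunction of atoms over distinct tuple-independent tables. In one distinguished atom $E$, each row carries a record in addition to its join attributes. A *match* chooses one present row per atom, consistently on the variables. Each match contributes the record of its $E$-row to the result bag. The query is *hierarchical* if, for any two variables, the sets of atoms containing them are disjoint or comparable by inclusion. The atom $E$ is *joined* if it shares a variable with another atom.

DEFINITION 2. *A* basic query *is one of the following.*

- *(J) A hierarchical join query in which $E$ is joined.*
- *(G) For $r=1$, a query that groups a tuple-independent table $R(g,a,z)$ by $(g,a)$ and returns the record $(a,\mathrm{AGG}(z))$ for each non-empty group. Here AGG is MIN, MAX, COUNT or SUM, and $z$ is a positive integer, written in unary for SUM.*
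- *(U) The scan of a table with independent rows. Each row has a fixed label, and an explicit distribution specifies its key vector or its absence.*

The problem $\mathrm{Dist}(F,Q)$ is to compute, for a given database and value $v$, the probability that $F$ takes the value $v$ on the result of $Q$. Both $F$ and $Q$ are fixed. All reductions are Turing reductions.

### 2.3 Known Results

The *degree* of a Boolean function is that of its real multilinear polynomial. A bit is *sensitive* at an input if flipping it changes the value. We use the following theorems.

- **(K1)** A Boolean function of degree at most $d$ has at most $2d^2$ sensitive bits at every input [14].
- **(K2)** If at every input some set of at most $c$ bits determines the value, then the degree is at most $c^2$; see [6].
- **(K3)** Take a finite family of non-empty sets, each a union of at most $s$ closed real intervals. If at most $\nu$ members are pairwise disjoint, then some set of at most $(s^2-s+1)\nu$ points meets every member [11].
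- **(K4)** Counting the $k$-cliques of a graph $G$ is #W[1]-complete, so it cannot be done in time $h(k)|G|^{O(1)}$ with $h$ computable unless FPT = #W[1] [9].
- **(K5)** Counting the independent sets of a bipartite graph is #P-hard [15]. Hence so is counting $k$-cliques when $k$ is part of the input.

## 3. PIECEWISE COMMUTATIVITY: A CRITERION FOR TRACTABILITY

Consider bags with keys in $[m]$. A *cut* $(j,g)$, with $j\in[r]$ and $1\le g<m$, separates the records with $t_j\le g$ from those with $t_j>g$. Given a set $S$ of cuts, two records are in the same *$S$-class* if they have the same label and no cut in $S$ separates them. The *$S$-histogram* of a bag counts its records in each class. There are at most $|\Sigma|(|S|+1)^r$ classes.

DEFINITION 3. *The set $S$* certifies *a bag $B$ if $F(B')=F(B)$ for every bag $B'$ with keys in $[m]$ and the same $S$-histogram as $B$. The* width *$w_F(n)$ is the least $w$ such that, for all $m$, every bag of at most $n$ records is certified by at most $w$ cuts. The aggregate is* piecewise commutative *if $w_F$ is bounded.*

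In the next two examples, records are read in key order, with ties broken by label and $a<b$.

EXAMPLE 2. Functions of the label counts, such as COUNT and bounded SUM or AVG, have width 0. Two cuts isolate a key. Hence the label of the first or median record has width at most 2, as does the sum of the labels in the first half. If $a^kb^k$ is the longest subsequence of that form, isolating the keys of the $k$-th and $(k+1)$-th $a$, where they exist, certifies this. The width is at most 4. □

EXAMPLE 3. If moving one record by one position across a cut changes $F$, then every certifying set contains that cut. On the bag with keys $1,\dots,n$, this shows that COUNT DISTINCT and the largest multiplicity of a key have width at least $n-1$. The key vectors $(i,n+1-i)$ give the same bound for the size of the skyline.

In the word $(ba)^k$ with keys $1,\dots,2k$, moving any $b$ up by one swaps it with the next $a$. So the width is linear for the longest subsequence $a^ib^j$, for the number of inversions, and for the test that a running balance stays non-negative. □

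Our main result is proved in Sections 3 to 6.

THEOREM 1 (DICHOTOMY). *Let $F$ be a comparison-based aggregate and $Q$ a basic query.*

1. *If $F$ is piecewise commutative, then $\mathrm{Dist}(F,Q)$ is in polynomial time.*
2. *Otherwise, the $k$-cliques of a graph $G$ can be counted in time $h(k)|G|^{O(1)}$, for a computable $h$, with an oracle for $\mathrm{Dist}(F,Q)$. Hence $\mathrm{Dist}(F,Q)$ is not in polynomial time unless FPT = #W[1].*
3. *If $w_F(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then $\mathrm{Dist}(F,Q)$ is #P-hard under polynomial-time reductions with polynomial advice.*

A bag can have many certifying sets, so the probabilities of certificates cannot simply be added. We therefore pass to an algebraic measure.

**Aggregates as Linear Maps.** Introduce a commuting variable $X_\rho$ for each record $\rho$, and identify a bag $B$ with the monomial $X^B$. Extend each $F_v$ linearly to polynomials. The *generating polynomial* of a random bag $\mathbf B$ is $\mathbb E[X^{\mathbf B}]$, and $\Pr[F(\mathbf B)=v]=F_v(\mathbb E[X^{\mathbf B}])$.

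For $g\in\{0,\dots,m-1\}^r$ put
$$Y_{a,g}=\sum_{\epsilon\in\{0,1\}^r}(-1)^{|\epsilon|}X_{a,\,g+\mathbf 1-\epsilon},$$
omitting the terms with a zero key. For $r=1$ this reads $Y_{a,0}=X_{a,1}$ and $Y_{a,g}=X_{a,g+1}-X_{a,g}$. By telescoping,
$$X_{a,t}=\sum_{g:\ g_j<t_j\text{ for all }j}Y_{a,g},\tag{1}$$
so this is an invertible change of variables. The *cuts of* $Y_{a,g}$ are the pairs $(j,g_j)$ with $g_j\ge1$. The cuts of a $Y$-monomial are the cuts of its factors, taken as a set.

DEFINITION 4. *The* depth *$d_F(n)$ is the largest number of cuts of a $Y$-monomial that has at most $n$ factors and on which some $F_v$ is non-zero.*

Let $\sigma_S$ be the substitution that sets to zero every $Y$-variable with a cut outside $S$. By (1), $\sigma_S(X_\rho)$ depends only on the $S$-class of $\rho$. Hence $\sigma_S(X^B)$ depends only on the $S$-histogram of $B$.

PROPOSITION 1. *If $B$ has at most $n$ records and $d\ge d_F(n)$, then*
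$$F_v(B)=\sum_{|T|\le d}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}\,F_v\big(\sigma_S(X^B)\big).\tag{2}$$

*Proof.* The map $\sigma_S$ fixes a $Y$-monomial whose cuts lie in $S$ and annihilates the others. By inclusion–exclusion, $\sum_{S\subseteq T}(-1)^{|T\setminus S|}\sigma_S$ retains exactly the monomials with cut set $T$. The monomials of $X^B$ with more than $d$ cuts are annihilated by $F_v$. □

An *entry* of a list of records is one key of one record.

PROPOSITION 2. *Let $U$ be a $Y$-monomial with $K$ factors and $F_v(U)\ne0$, and let $T$ be a subset of its cuts. There are a list of $K$ records and, for each $(j,g)\in T$, an entry of attribute $j$ with value $g$, such that the following function $\varphi$ on $\{0,1\}^T$ has degree $|T|$: increase the selected entries by one and apply $F_v$.*

*Proof.* The number $F_v(U)$ is an iterated difference of $F_v$, with one unit difference for each non-zero index in $U$. Keep one difference for each cut in $T$ and expand all the others. Some term of the expansion is non-zero. It is the top coefficient of a function $\varphi$ as stated. □

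PROPOSITION 3 (WIDTH AND DEPTH). *We have $d_F(n)\le w_F(n)^2$ and $w_F(n)\le16\,d_F(n)^6$.*

*Proof.* For the first bound, take $\varphi$ from Proposition 2 with $|T|=d_F(n)$. At any input, the corresponding bag is certified by a set $S$ of at most $w_F(n)$ cuts. Flipping bits outside $S$ preserves the $S$-histogram, so the bits in $S\cap T$ determine $\varphi$. Now apply (K2).

For the second bound, let $d=d_F(n)$ and $s=2d^2$. The case $d=0$ follows from (2), so let $d\ge1$. Fix a list $B$ of at most $n$ records and put $v=F(B)$.

Place $r$ disjoint copies of the real interval $[1,m]$ on a line, one per attribute. View the cut $(j,g)$ as the point $g+\frac12$ of copy $j$. A *change* gives different values in $[m]$ to some entries of $B$. Its *trace* is the union of the closed intervals between their old and new values. A change is *harmful* if it alters $F$.

Changes with pairwise disjoint traces affect different entries, so they can be switched on and off independently. This makes $F_v$ a Boolean function of the switches. A cut lies in at most one of the traces, so an $S$-histogram depends on at most $|S|$ switches. By (2), the function has degree at most $d$. By (K1), it has at most $s$ sensitive bits at every input. This has two consequences.

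First, at most $s$ harmful changes have pairwise disjoint traces, since all their switches are sensitive at the all-zero input.

Second, split any harmful change according to the connected components of its trace, and take a minimal set of parts that is still harmful. With exactly these parts switched on, each of them is sensitive. So the trace of every harmful change contains the trace of a harmful change with at most $s$ components.

By (K3), at most $s^3$ points meet the traces of all harmful changes. The components of a trace have distinct integer endpoints, so we may take the points to be integers. Let $S$ consist of the at most $2s^3=16d^6$ cuts adjacent to them. Every harmful change then moves some entry across a cut in $S$.

If $B'$ has the same $S$-histogram as $B$, match the records of the two bags class by class. The resulting change crosses no cut in $S$, so $F(B')=v$. □

## 4. QUERY EVALUATION BY DECOMPOSITION INTO HISTOGRAMS

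An $S$-histogram with $q$ classes is a sum in the commutative monoid $\mathbb N^q$. Equation (2) therefore reduces $F$ to aggregates of the kind treated in [8].

PROPOSITION 4. *Let $Q$ be a basic query or any hierarchical join query. Suppose the input has size $N$, the result has at most $n$ records, and a bound $w\ge w_F(n)$ is given. Then $\mathrm{Dist}(F,Q)$ can be solved in time $N^{O((w^2+1)^r)}$.*

*Proof.* Both $n$ and, after passing to ranks, $m$ are polynomial in $N$. By Proposition 3 we may use (2) with $d=w^2$. Taking expectations gives
$$\Pr[F=v]=\sum_{|T|\le d}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}\sum_H\Pr[\text{the $S$-histogram is }H]\cdot F_v\big(\sigma_S(X^{B_H})\big),$$
where $B_H$ is any bag with histogram $H$.

The polynomial $\sigma_S(X^{B_H})$ is a product of at most $n$ linear forms in at most $|\Sigma|(2d+1)^r$ variables $X_\rho$. We expand it and evaluate $F$ on each monomial, within the stated time.

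It remains to compute the distribution of a histogram with $q\le|\Sigma|(d+1)^r$ classes. For a hierarchical join we use the d-tree of [8]:

- If a variable occurs in all atoms, the result is an independent sum over its values.
- Otherwise, if there are several atoms, the query is disconnected. The result is the histogram or match count of one part, multiplied by the independent match count of the rest.
- A single atom without variables gives an independent sum over its rows.

The tree has polynomial size and each node takes $N^{O(q)}$ values, so convolution gives the distribution. For (U), the histogram is an independent sum over rows. For (G), it is an independent sum over groups, and the key distribution of each group is obtained by convolution. □

This proves Theorem 1(1).

EXAMPLE 4. On bags containing both labels, consider the test that all $a$-keys are smaller than all $b$-keys. The cuts with all $a$'s below and all $b$'s above form an interval. The test equals the number of such cuts minus the number of adjacent pairs of them. Equation (2) supplies a signed count of this kind for every piecewise commutative aggregate. □

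## 5. HARDNESS I: SIMULATING POISSON SOURCES

We first reduce one common problem to all basic queries. Fix $f=F_v$. For a power series $P$ in finitely many variables $X_\rho$, let $f_K(P)$ be $f$ applied to the homogeneous part of degree $K$. A linear form is *pure* if its coefficients are non-negative rationals and all its variables have the same label.

PROPOSITION 5. *Let $Q$ be a basic query. Given $v$, a number $K$ in unary, pure forms $L_1,\dots,L_N$ and rationals $p_u\in[0,1]$, we can compute*
$$f_K\Big(\prod_u\big(1-p_u+p_u\exp L_u\big)\Big)\tag{3}$$
*in polynomial time with an oracle for $\mathrm{Dist}(F,Q)$.*

Up to normalisation, each *source* $u$ is either silent or emits a Poisson number of copies of each of its records. The proof uses the following interpolation principle.

PROPOSITION 6. *Let $\Lambda(\pi_1,\dots,\pi_N)$ be a multilinear function of polynomials $\pi_i(z)$ of degree at most $m$. Suppose its coefficients are rational, with a known common denominator and a known bound on their absolute values, both of polynomial bit length. Suppose an oracle evaluates $\Lambda$ when each $\pi_i$ is given as $\prod_{l=1}^m(1+\theta_{il}z)$ with positive rational $\theta_{il}$. Then $\Lambda$ can be evaluated in polynomial time at all rational polynomials with constant term 1.*

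*Proof.* The polynomial $\pi^0=\prod_{l=1}^m(1+z/l)$ has alternating signs at $-\frac12,-\frac32,\dots,-m-\frac12$. Compute $s_0>0$, of polynomial bit length, such that every $\pi^0+s(\pi_i-\pi^0)$ has the same signs there for $0\le s\le s_0$. These polynomials have $m$ negative roots and constant term 1. So they have the required product form, with real $\theta_{il}\in(0,2)$.

Bisection approximates the $\theta_{il}$ to any polynomial number of bits. The oracle then gives the value of $\Lambda$ at these polynomials to any polynomial precision. For rational $s$ this value has a known denominator of polynomial length, so rounding recovers it exactly. It is a polynomial in $s$ of degree at most $N$, and we interpolate to $s=1$. □

*Proof of Proposition 5.* **Type (J).** Let $E$ share the variable $x$ with an atom $R$. Let $x$ range over the sources and give every other variable the single value 0. The table of $R$ has one row per source. Every table other than $E$ and $R$ has one certain row for each assignment to its variables.

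Choose an integer $\mu\ge1$ and a rational $\tau>0$. For each term $cX_\rho$ of $L_u$, put into $E$ a total of $\mu$ rows with $x=u$, record $\rho$ and odds $\tau c/\mu$. Let
$$P_u=\prod_{cX_\rho\text{ in }L_u}(1+\tau cX_\rho/\mu)^\mu,$$
and let $h_u$ be the sum of its coefficients. Give the $R$-row of $u$ probability $p_uh_u/(1-p_u+p_uh_u)$. The generating polynomial of the result is then a known multiple of $\prod_u(1-p_u+p_uP_u)$.

Interpolation in $\tau$ yields $f_K$ of this product at $\tau=1$. The coefficient of $X^l$ in $(1+cX/\mu)^\mu$ is a polynomial in $1/\mu$, of degree at most $l$ and with constant term $c^l/l!$. Interpolating from $\mu=1,\dots,K+1$ to $1/\mu=0$ gives (3).

**Types (U) and (G).** We first compute $f(\prod_i(1+M_i))$ for pure forms $M_i$. For (U), normalise each factor to obtain the distribution of a row.

For MAX, let a normalised factor be $c_0+\sum_tc_tX_{a,t}$. It is realised by a group whose row of value $t$ has probability $c_t/(c_0+\dots+c_t)$. MIN is symmetric.

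For COUNT, and for SUM with all values 1, let $a_i$ be the label of $M_i$. Let $\hat\pi_i$ arise from $\pi_i$ by replacing $z^t$ with $X_{a_i,t}$ for $t\ge1$. A group of $m$ rows with odds $\theta_{il}$ realises $\hat\pi_i$ for $\pi_i=\prod_l(1+\theta_{il}z)$, up to normalisation. So Proposition 6 applies to $\Lambda=f(\prod_i\hat\pi_i)$.

In every case, scaling the $M_i$ and interpolating gives $f_K(\prod_i(1+M_i))$. Now apply Proposition 6 with $m=K$ to $\Lambda=f_K(\prod_u\pi_u(L_u))$. Its oracle is available because each $\theta_{ul}L_u$ is pure. Taking for $\pi_u$ the truncation of $1-p_u+p_u\exp z$ at degree $K$ gives (3). □

## 6. HARDNESS II: COUNTING CLIQUES

**Bags as Words.** Fix an attribute $j$. An *item* is a record with its $j$-th key removed. A *letter* is a non-empty bag of items. Grouping a bag by its $j$-th key and listing the groups in order gives a word, and $F$ depends only on this word. We extend $f$ linearly to the non-commutative algebra of words.

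For a commutative polynomial $P$ in items, let $\langle P\rangle$ be the corresponding linear combination of letters, where $\langle1\rangle=1$ is the empty word. Let $P^{(t)}$ arise by giving all items the $j$-th key $t$. By multilinearity,
$$f\big(\langle P_1\rangle\cdots\langle P_m\rangle\big)=f\big(P_1^{(1)}\cdots P_m^{(m)}\big).\tag{4}$$

PROPOSITION 7. *If $d_F(n)\ge2rD$, then for some $f=F_v$ and some attribute there is an expression*
$$f(u_0\eta_1u_1\cdots\eta_Du_D)\ne0,\qquad \eta_i=\langle\beta_i\rangle\langle b_i\gamma_i\rangle-\langle\beta_ib_i\rangle\langle\gamma_i\rangle,\tag{5}$$
*with at most $n$ items in each term. Here the $u_i$ are words, the $b_i$ are items, and $\beta_i,\gamma_i$ are possibly empty bags of items.*

*Proof.* Take a $Y$-monomial attaining the depth. Among its cuts $(j,g)$, some $D$ have the same $j$ and the same parity of $g$. Apply Proposition 2 to these. The key pairs $\{g,g+1\}$ are disjoint, so the top coefficient of $\varphi$ has the form (5). □

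We replace the remaining keys in these items by their ranks.

**Gates.** From now on we discard words with more than $K$ items, and $f_K$ applies $f$ to the part with exactly $K$ items. An element $Z$ with constant term 1 is then invertible, and
$$Z^N=\sum_{l\le K}\binom Nl(Z-1)^l\qquad\text{for all }N\in\mathbb Z.\tag{6}$$
Consequently, $f_K$ of a product of such powers is a polynomial of total degree at most $K$ in the exponents.

For a sum $\ell$ of items put $e(\ell)=\langle\exp\ell\rangle$. A *program* is a product of factors $e(\ell)^{\pm1}$. For items $b,c$, a *gate* is the program
$$C(\ell,b,c)=e(\ell+b+c)\,e(\ell+c)^{-1}\,e(\ell)\,e(\ell+b)^{-1}.$$
Its *type* is the pair of labels of $b$ and $c$. By cancellation, a gate computes a conjunction:
$$C(\ell,xb,yc)=C(\ell,b,c)^{xy}\qquad\text{for }x,y\in\{0,1\}.\tag{7}$$

DEFINITION 5. *A* $d$-witness *consists of a value $v$, a number $K$, programs $Z_0,\dots,Z_d$, gates $C_1,\dots,C_d$ of one common type, and numbers $\alpha_i\in\{0,\dots,K\}$, such that for $f=F_v$ the polynomial*
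$$\psi(N)=f_K\big(Z_0C_1^{\alpha_1N}Z_1\cdots C_d^{\alpha_dN}Z_d\big)$$
*has degree at least $d$. In its size, $K$ counts in unary.*

PROPOSITION 8. *If $d_F(n)\ge2r|\Sigma|^2d$, then there is a $d$-witness of size polynomial in $n$.*

*Proof.* Start from (5) with $D=|\Sigma|^2d$, and let $K\le n$ be the number of records in each term.

*Step 1: exponentials.* Give the records indeterminate weights $s_1,\dots,s_K$. Replace each letter by $e(\ell)$, where $\ell$ is the weighted sum of its items. Applying $f_K$ gives a homogeneous polynomial of degree $K$ in the weights. Its coefficient of $s_1\cdots s_K$ is the non-zero value (5). This coefficient is the alternating sum of the values on $\{0,1\}^K$, so some choice of weights in $\{0,1\}$ gives a non-zero value. Fix that choice. Each $\eta_i$ has become a difference of two products $e(\ell)e(\ell')$ with the same total $\ell+\ell'$.

*Step 2: gates.* Put $\Gamma_b(\ell)=e(\ell+b)e(\ell)^{-1}$, so that
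$$\Gamma_b(\ell+c)-\Gamma_b(\ell)=\big(C(\ell,b,c)-1\big)\,\Gamma_b(\ell).$$
A *move* replaces a factor $\Gamma_b(\ell+c)$ of a program by $\Gamma_b(\ell)$, or conversely. It changes the value by $\pm Z(C-1)Z'$, for a gate $C$ and programs $Z,Z'$.

We have $e(\ell+b)=\Gamma_b(\ell)e(\ell)$ and $\Gamma_b(0)=e(b)$. So moves turn $e(\ell+b)$ into $e(b)e(\ell)$. In particular, they turn $e(b)e(c)$ into $e(c)e(b)$, by way of $e(b+c)$. Splitting off all items and sorting them therefore connects the two products in $\eta_i$, through programs with $O(K)$ factors.

By telescoping, $\eta_i$ is a sum of terms $\pm Z(C-1)Z'$ of polynomial size. Expand these sums and keep a non-zero term. Some $d$ of its $D$ gates have the same type. Expand the factors $C-1$ of the other gates and again keep a non-zero term. We obtain
$$f_K\big(Z_0(C_1-1)Z_1\cdots(C_d-1)Z_d\big)\ne0.\tag{8}$$

*Step 3: exponents.* We replace the factors $C_i-1$ by $C_i^{\alpha_iN}$ in turn. Suppose that after $i-1$ replacements we have a non-zero polynomial $\psi_{i-1}(N)$ of degree at least $i-1$. For $i=1$ this is (8).

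Replacing $C_i-1$ by $C_i^{N'}$ gives a polynomial $\chi(N,N')$ with $\chi(N,1)-\chi(N,0)=\psi_{i-1}(N)$. Its total degree is therefore at least $i$, and by (6) it is at most $K$. Its top homogeneous part is non-zero at $(1,\alpha_i)$ for some $\alpha_i\in\{0,\dots,K\}$. Then $\psi_i(N)=\chi(N,\alpha_iN)$ has degree at least $i$. □

PROPOSITION 9. *Let $Q$ be a basic query. Given a graph $G$, a number $k\ge2$ and a $d$-witness with $d\ge k(k-1)$, we can count the $k$-cliques of $G$ in polynomial time with an oracle for $\mathrm{Dist}(F,Q)$.*

*Proof.* Introduce a bit $x_y$ for each vertex $y$ and a bit $x_z$ for each edge $z$. Let $N(x)=\sum_{y\in z}x_yx_z$, summed over all incidences. Let $\mathcal X$ be the set of assignments that select exactly $k$ vertices and $\binom k2$ edges. On $\mathcal X$ we have $N(x)\le k(k-1)$, with equality exactly when the selection is a clique. So the number of $k$-cliques is
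$$\sum_{x\in\mathcal X}\binom{N(x)}{k(k-1)}.\tag{9}$$

Write $C_i=C(\ell_i,b_i,c_i)$. For $s\in\{0,\dots,K\}$ consider the program
$$W(x)=Z_0\prod_{i=1}^d\Big(C_i^{\alpha_is}\prod_{y\in z}C(\ell_i,x_yb_i,x_zc_i)^{\alpha_i}\Big)Z_i .$$
By (7), $f_K(W(x))=\psi(N(x)+s)$.

Let $W_\mu(x)$ arise by replacing each inverse $e(\ell)^{-1}$ with $\mu$ copies of $e(\ell)$. Give its factors the keys $1,2,\dots$ in order. By (4),
$$f_K(W_\mu(x))=f_K\Big(\exp\Big(L_0+\sum_ux_uL_u\Big)\Big)$$
for explicit linear forms with non-negative coefficients, where $u$ ranges over vertices and edges. Each $L_u$ is pure because the gates have a common type. The form $L_0$ is a sum of pure forms, which we treat as sources of probability 1.

Give all vertices probability $p$ and all edges probability $p'$. Proposition 5 computes the expectation of $f_K(W_\mu(x))$. Interpolation in the odds of $p$ and $p'$ gives the sum of $f_K(W_\mu(x))$ over $\mathcal X$. By (6), this sum is a polynomial in $\mu$ of degree at most $K$, and its value at $\mu=-1$ is
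$$\sum_{x\in\mathcal X}\psi(N(x)+s).\tag{10}$$
We obtain it from $\mu=0,\dots,K$. The empty selection in place of $\mathcal X$ gives $\psi(s)$, and hence the polynomial $\psi$.

The iterated differences of $\psi$ have every degree from $\deg\psi$ down to 0. So the shifts $\psi(N+s)$ with $0\le s\le K$ span all polynomials of degree at most $d$. Solving a linear system expresses (9) as a linear combination of the numbers (10). □

*Proof of Theorem 1(2) and (3).* If the width is unbounded, so is the depth, by Proposition 3. By Proposition 8 there is a $k(k-1)$-witness for every $k$. Being a witness is decidable, so exhaustive search finds one in time that depends only on $k$. Proposition 9 gives part 2.

If $w_F(n)\ge n^\varepsilon$ for large $n$, the same propositions give $d$-witnesses of size polynomial in $d$. For graphs with $N$ vertices, take an $N^2$-witness as advice. Proposition 9 and (K5) give part 3. □

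REMARK 1. Part 2 is unlikely to hold with #P-hardness as its conclusion. Let $F$ count the distinct keys of the $a$-records if there are at most $\log_2|B|$ such records, and return $\bot$ otherwise. With a second label as padding, the width is unbounded, and it is at most $2\log_2n$. Proposition 4 gives time $N^{O(\log^2N)}$. So the problem is not #P-hard unless all of #P is solvable in quasi-polynomial time. □

## 7. NON-HIERARCHICAL QUERIES

THEOREM 2. *If $Q$ is a non-hierarchical join query and $F$ is a non-constant comparison-based aggregate, then $\mathrm{Dist}(F,Q)$ is #P-hard.*

*Proof.* There are variables $x,y$ and atoms $A_x,A_{xy},A_y$ that contain, of these two variables, exactly the indicated ones. Take a bipartite graph with $m\ge1$ edges. Let $x$ and $y$ range over its two sides, and give all other variables the value 0.

The tables $A_x$ and $A_y$ have one row per vertex, with probability $\frac12$. The table $A_{xy}$ has one row per edge, with probability $p$. Add $s$ isolated edges whose endpoint rows are certain and whose edge rows have probability $p$. Every other table has one certain row for each assignment to its variables.

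Let $N$ be the number of original edges with both endpoints present. Given $N$, the number $N'$ of matches is binomial with parameters $N+s$ and $p$.

Choose a smallest bag $B+\rho$ with $F(B+\rho)\ne F(\emptyset)$, so that $F(B)=F(\emptyset)$.

- If $E$ contains neither $x$ nor $y$, replace its single row by certain rows carrying the records of $B+\rho$. The result is $N'$ copies of $B+\rho$.
- Otherwise, let all $E$-rows carry $\rho$. Add one more isolated edge, entirely certain and not counted in $N'$. Replace its $E$-row, which no other match uses, by certain rows carrying the records of $B$. The result is $B+N'\rho$.

In both cases the indicator of $F=F(\emptyset)$ is a function $g(N')$ with $g(0)=1$ and $g(1)=0$. Write $g(N')=\sum_kc_k\binom{N'}k$. The oracle returns
$$\mathbb E[g(N')]=\sum_kc_k\,p^k\,\mathbb E\binom{N+s}k .$$

On $\{0,\dots,2m\}$ the function $g$ is non-constant and takes some value at least $m+1$ times. Its interpolating polynomial thus has degree greater than $m$. So $c_k\ne0$ for some $m<k\le2m$, and we find such a $k$ by evaluating $F$.

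Interpolation in $p$ gives $\mathbb E\binom{N+s}k$ for $s=0,\dots,k$. These binomials span all polynomials in $N$ of degree at most $k$. Since $N\le m$, we obtain $\Pr[N=0]$, and hence the number of independent sets. Now apply (K5). □

## 8. FINITE-STATE AGGREGATES

Let $r=1$ and order $\Sigma$. A *finite-state aggregate* sorts the records by key, breaks ties by label, and returns the output attached to the state that a finite automaton reaches on the labels. Regular patterns and products in finite monoids are examples. We regard $F$ as a function on $\Sigma^*$.

The *monoid of $F$* identifies words $w,w'$ if $F(uwu')=F(uw'u')$ for all $u,u'$. A finite monoid is *triangularisable* if it is isomorphic to a monoid of upper triangular complex matrices. We use three further known results.

- **(K6)** A finite monoid is triangularisable if and only if all its irreducible complex representations have dimension one. These monoids form the variety $\mathbf{DO}\cap\overline{\mathbf{Ab}}$ [1].
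- **(K7)** Complex matrices are simultaneously triangularisable if and only if their commutators generate a nilpotent ideal of the algebra that the matrices generate [13].
- **(K8)** Each $F_v$ has a computable *minimal representation* $F_v(w)=\iota A_w\omega$ over $\mathbb Q$. Here $w\mapsto A_w$ is multiplicative, the vectors $\iota A_w$ span all row vectors, and the vectors $A_w\omega$ span all column vectors [4].

THEOREM 3 (FINITE-STATE DICHOTOMY). *Let $F$ be a non-constant finite-state aggregate.*

1. *For every basic query $Q$, $\mathrm{Dist}(F,Q)$ is in polynomial time if the monoid of $F$ is triangularisable, and #P-hard otherwise. The criterion is decidable.*
2. *For every join query $Q$ that is not basic, $\mathrm{Dist}(F,Q)$ is in polynomial time if $Q$ is hierarchical, and #P-hard otherwise.*

*The reductions are deterministic and use no advice.*

*Proof.* **The criterion.** Let $\mathcal C_v$ be the commutator ideal in the minimal representation of $F_v$. By minimality, two words have the same matrices for all $v$ exactly when the monoid of $F$ identifies them. So the direct sum of these representations is a faithful representation of the monoid. By (K6) and (K7), the monoid is triangularisable if and only if every $\mathcal C_v$ is nilpotent. This is decidable by linear algebra.

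Map each letter $\beta$ of Section 6 to $\tau^{|\beta|}A_w$, where $w$ lists $\beta$ in sorted order. Then $f_K(Z)$ is the coefficient of $\tau^K$ in $\iota\hat Z\omega$, where $\hat Z$ is the image of $Z$.

**Tractability.** Suppose $\mathcal C_v^D=0$ for all $v$. Each $\eta_i$ in (5) becomes a difference of two words with the same label counts, so its matrix lies in $\mathcal C_v$. Hence (5) is impossible, and $d_F(n)<2D$ for all $n$. Propositions 3 and 4 give polynomial time.

**Hardness.** Suppose $\mathcal C=\mathcal C_v$ is not nilpotent. By Proposition 9 and (K5), it suffices to construct a $d$-witness in time polynomial in $d$.

Put $D=|\Sigma|^2d$. By minimality, $\iota\,\mathcal C^D\omega\ne0$. The space $\mathcal C$ is spanned by a fixed finite set of matrices $A_u(A_aA_b-A_bA_a)A_{u'}$ with $a<b$. Compute the spaces $\mathcal C^l\omega$ for $l\le D$. Then choose $D$ of the spanning matrices from left to right, so that after $i$ choices the current row vector does not annihilate $\mathcal C^{D-i}\omega$. For $i=D$ this means that it does not annihilate $\omega$. We obtain a product of $O(D)$ single matrices $A_c$ and $D$ commutators whose value between $\iota$ and $\omega$ is non-zero.

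The element $e(c)-1$ maps to $\tau A_c+O(\tau^2)$. For $a<b$, the element $e(a+b)$ maps to $\exp(\tau A_a)\exp(\tau A_b)$. Therefore
$$C(0,b,a)-1\ \longmapsto\ \tau^2(A_aA_b-A_bA_a)+O(\tau^3).$$
Replace each single matrix $A_c$ by $e(c)-1$ and each commutator by the corresponding $C(0,b,a)-1$. Let $K$ be the number of single matrices plus $2D$. Then $f_K$ of the resulting product is the non-zero value above.

Keep $d$ gates of one type. Replace every other factor $Z-1$, one at a time, by $Z$ or by $1$, whichever keeps $f_K$ non-zero. This gives (8). Step 3 in the proof of Proposition 8 then supplies the exponents. Each test multiplies $O(D)$ matrices of fixed dimension, whose entries are polynomials in $\tau,N,N'$ taken modulo $\tau^{K+1}$. The construction therefore takes polynomial time.

**The remaining queries.** The non-hierarchical case is Theorem 2. If $Q$ is hierarchical and $E$ is not joined, compute the distribution of the number $N$ of matches of the other atoms as in Proposition 4. For each $N$, scan the rows of $E$ in sorted order and maintain the distribution of the automaton's state. A present row with label $a$ contributes the word $a^N$. □
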